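# The Dispersion Correction in an Arbitrary Gaussian Market

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor who knows the covariance matrix can combine the equally weighted portfolio with $k$ observed return vectors so as to minimize true variance. This *exact* portfolio is at least as good as every rotation-equivariant estimate made from the same data. We determine the cost of imitating it when the covariance matrix is unknown. For i.i.d. centered Gaussian returns, with any positive definite covariance matrix in any dimension, an explicit portfolio computed from $n$ observations has expected variance at most $(1+C/\sqrt{n-k})\,n/(n-k)$ times that of the exact portfolio, provided $n-k$ exceeds a universal constant $C$. With more than $k$ securities, no rule has a worst-case factor below $(n-1)/(n-k-1)$. The portfolio extends the dispersion correction of Goldberg, Papanicolaou and Shkolnik. It is tuned by sample eigenvalues alone, and its variance forecast has relative bias $O((n-k)^{-1/2})$. For a bound in probability, with a constant depending on $n$, one extra observation suffices.

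## 1. Introduction

Goldberg, Papanicolaou & Shkolnik (2022), henceforth GPS, found that two observations are enough to build a nearly riskless portfolio in a large one-factor market. Their argument has two steps. First, the plane spanned by the leading sample eigenvector and the vector of ones contains a point that eliminates the optimization bias. Locating it takes knowledge of the population, and they call it the *exact* estimator. Second, the sample eigenvalues locate that point asymptotically, which gives their *blind* estimator.

The first step makes sense in any market, since an informed investor can always search the span of the data for the portfolio of least variance. The second step appears to depend on the model. It uses a known number of strong factors and a wide gap in the spectrum. A general market may have weak factors, more factors than observations, or no gap at all. We ask whether a blind investor can keep pace with an informed one in such a market, and at what price.

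For Gaussian returns we answer both questions, with the sharp leading constant. No structure on the covariance matrix is needed.

### 1.1. Our contributions

All of our results assume i.i.d. centered Gaussian returns. They hold for every number $p\ge2$ of securities and every positive definite covariance matrix.

Our main result is that a blind portfolio with $n$ observations matches the expected variance of the exact portfolio with $k$ observations up to the factor

$$\Big(1+\frac{C}{\sqrt{n-k}}\Big)\frac{n}{n-k},$$

whenever $n-k\ge C$ (Theorem 4.1). The constant $C$ is universal, and the term $n/(n-k)$ cannot be improved when $p>k$ (Theorem 4.2). So twice the data gives about twice the exact variance or less. There is no additive remainder. This matters when $n$ is fixed and $p$ is large, because the variances being compared may then be of order $1/p$.

The exact portfolio dominates every rule that is equivariant under rotations fixing the vector of ones. That class includes eigenvalue shrinkage, ridge and ridgeless portfolios, and principal component models with a scalar specific variance, with or without eigenvector shrinkage toward the vector of ones. One estimator therefore competes with all of these, however they are tuned.

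The estimator is the dispersion correction, rewritten as a shift of the sample spectrum. We choose the shift by a new rule that involves no count of factors. The accompanying risk forecast is nearly unbiased when $n-k$ is large (Theorem 4.3). For every fixed $n\ge2$ and $k\le n-1$, the ratio of blind to exact variance is bounded in probability, uniformly over markets (Theorem 4.4). Finally, an explicit formula gives the least variance attainable by equivariant rules, up to factors of about two in variance and sample size, for all large $n$ (Corollary 4.5).

We do not compute $C$. Our bounds concern total variance, not its excess over the population minimum. Rules that use sign constraints, sparsity or security-specific variances are not equivariant, and our lower bounds apply to them only on average over rotations.

### 1.2. Related literature

The GPS correction is interpreted as James–Stein shrinkage in Goldberg & Kercheval (2023). Richer targets are treated by Gurdogan & Kercheval (2022) and Seong, Hong & Jung (2026). Gurdogan & Shkolnik (2024) remove the optimization bias for a known number of spikes that grow linearly in $p$. They list convergence rates, weaker spikes, a misspecified number of spikes and other aspect ratios among the matters left open. For Gaussian minimum variance portfolios, Theorem 4.1 covers all four. Other high-dimensional portfolio estimators appear in Ledoit & Wolf (2017), Bodnar, Parolya & Schmid (2018) and Chang, Ding, Shi & Zhang (2026).

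Our portfolio is a ridge regression whose penalty may be negative. Kobak, Lomond & Sanchez (2020) showed that negative penalties can help. The closest earlier bounds are those of Tsigler & Bartlett (2023). Their explicit results for negative penalties hold up to constants, require a spectral tail of large effective rank, and take the penalty from the population spectrum. Risk formulas for ridge regression are given by Hastie, Montanari, Rosset & Tibshirani (2022), Cheng & Montanari (2024) and Patil, Du & Tibshirani (2024). Cheng (2026) gives dimension-free formulas for spectral filters, including a range of negative penalties.

Ridge regression is not always the best spectral filter; see Wu et al. (2025), Stark, Köstenberger & Dörnemann (2026) and Zhao (2026). Lu, Goodhill & Hu (2026) approximate the best filter from data when $p/n$ converges. Our benchmark is stronger than any filter, since it knows the covariance matrix. Mei, Misiakiewicz & Montanari (2022) compare kernel ridge regression with all estimators in the span of the data, asymptotically and under a spectral gap. We know of no earlier sharp multiplicative comparison that holds for every covariance matrix.

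Several ingredients are borrowed. Span restrictions on invariant algorithms are discussed by Warmuth & Vishwanathan (2005). Formula (5) below is the surrogate for a random projection due to Dereziński, Liang, Liao & Mahoney (2020), who justify it under a stable rank condition. We prove the one-sided bound we need without that condition. Our forecast is generalized cross-validation (Golub, Heath & Wahba 1979), which Patil, Wei, Rinaldo & Tibshirani (2021) study for negative penalties when $p/n$ converges. Our main tool is the identity of Stein (1981), which Bellec (2023) applies to out-of-sample error under convex penalties. Theorem 4.2 reduces to the classical minimaxity of least squares (see Mourtada 2022).

## 2. Problem formulation

Let $\mathrm e\in\mathbb R^p$ be the vector of ones, and set $z=\mathrm e/\sqrt p$, $w_0=\mathrm e/p$ and $P=I-zz^\top$. A portfolio is a vector $w$ with $\mathrm e^\top w=1$. Its true variance is $\mathrm V^2(w)=w^\top\Sigma w$, and $\mathrm V^2_{\min}$ denotes the least such value. A *rule* is a measurable map from the $p\times n$ matrix $\mathbf Y$ of observed returns to a portfolio.

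We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $\|\cdot\|$ for the operator norm, and $A^+$ for the pseudoinverse of $A$.

### 2.1. The exact portfolio

Let $\mathbf Y_k$ consist of the first $k$ observations. The portfolios in the span of $\mathrm e$ and the columns of $\mathbf Y_k$ are the vectors $w_0-P\mathbf Y_ka$ with $a\in\mathbb R^k$. The *exact portfolio* is the best of these, and its variance is

$$\mathrm V_*^2(k)=\min_{a\in\mathbb R^k}\mathrm V^2(w_0-P\mathbf Y_ka).\tag{1}$$

Let $\mathcal O$ be the group of orthogonal matrices that fix $\mathrm e$. A rule is *equivariant* if $w(O\mathbf Y)=Ow(\mathbf Y)$ for all $O\in\mathcal O$. The reflection in the span of $\mathrm e$ and the data lies in $\mathcal O$ and fixes the data. An equivariant rule therefore takes values in that span. With $k$ observations it satisfies

$$\mathrm V^2(w(\mathbf Y_k))\ge \mathrm V_*^2(k).\tag{2}$$

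### 2.2. Model and assumptions

The following assumption is in force throughout.

**Assumption 2.1.** *The columns of $\mathbf Y$ are independent $N(0,\Sigma)$ vectors, where $p\ge2$ and $\Sigma$ is positive definite.*

Define $K=\mathbf Y^\top P\mathbf Y$ and $y=\mathbf Y^\top w_0$. Thus $K$ is the $n\times n$ Gram matrix of the cross-sectionally centered returns, and $y$ lists the returns to $w_0$.

The matrix $\Sigma^{1/2}P\Sigma^{1/2}$ has the same eigenvalues as $P\Sigma P$. Call them $\lambda_1\ge\dots\ge\lambda_{p-1}>\lambda_p=0$ and put $\Lambda=\operatorname{diag}(\lambda_i)$. Let $u$ be the coordinate vector of $\Sigma^{1/2}w_0$ in an orthonormal eigenbasis of $\Sigma^{1/2}P\Sigma^{1/2}$. In that basis, $\mathbf Y^\top\Sigma^{-1/2}$ becomes an $n\times p$ standard Gaussian matrix $G$ with columns $g_i$, and

$$K=G\Lambda G^\top,\qquad y=Gu,\qquad \mathrm V^2(w_0-P\mathbf Ya)=|u-\Lambda G^\top a|^2.\tag{3}$$

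We have $|u|^2=\mathrm V^2(w_0)$. The last eigenvector is proportional to $\Sigma^{-1/2}\mathrm e$, so $u_p^2=1/(\mathrm e^\top\Sigma^{-1}\mathrm e)=\mathrm V^2_{\min}$.

## 3. Attainable variance

For $0<t<p-1$, let $\gamma_t>0$ solve

$$\sum_{i<p}\frac{\lambda_i^2}{\lambda_i^2+\gamma_t}=t,\tag{4}$$

and set $\gamma_t=0$ for $t\ge p-1$. The *attainable variance* is the nonincreasing function

$$\mathscr A(t)=\mathrm V^2_{\min}+\sum_{i<p}u_i^2\,\frac{\gamma_t}{\gamma_t+\lambda_i^2}.\tag{5}$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds. For every $k\ge0$,*

$$\mathrm E\,\mathrm V_*^2(k)\ge\mathscr A(k+5/2).$$

The proofs of all theorems are in Appendices A and B.

Let $\mathscr R_n$ be the infimum, over all rules with $n$ observations, of the expected variance averaged over the markets $O\Sigma O^\top$, where $O$ is uniform on $\mathcal O$. The rule may be tailored to $\Sigma$, but it does not see $O$.

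**Corollary 3.2.** *Under Assumption 2.1, $\mathscr R_n\ge \mathrm E\,\mathrm V_*^2(n)\ge\mathscr A(n+5/2)$.*

*Proof.* The averaged variance of a rule is $\mathrm E\int \mathrm V^2(O^\top w(O\mathbf Y))\,dO$. When this is finite, convexity bounds it below by $\mathrm E\,\mathrm V^2(\bar w)$, where $\bar w=\int O^\top w(O\mathbf Y)\,dO$. The rule $\bar w$ is equivariant, so (2) applies. ∎

## 4. Blind correction

Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $K$. For $t<s_n$ define the *participation ratio*

$$\pi(t)=\frac{\big(\sum_j(s_j-t)^{-1}\big)^2}{\sum_j(s_j-t)^{-2}}.$$

Unless the $s_j$ are all equal, Cauchy–Schwarz gives $\pi'<0$. The ratio falls from $n$ at $t=-\infty$ to the multiplicity of $s_n$ as $t\uparrow s_n$.

Fix a half-integer $m\in\{\frac12,\frac32,\dots,n-\frac12\}$. If the multiplicity of $s_n$ is less than $m$, let $\tau$ be the solution of $\pi(\tau)=m$. Otherwise let $\tau=s_n$. The *blind portfolio* and its variance forecast are

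$$\hat w_m=w_0-P\mathbf Y(K-\tau I)^+y,\qquad \hat{\mathrm V}^2_m=\lim_{t\uparrow\tau}\frac{n\,|(K-tI)^{-1}y|^2}{\big(\operatorname{tr}(K-tI)^{-1}\big)^2}.\tag{6}$$

This extends the dispersion correction. When $\tau<s_n$, the vector $(\mathbf S-\frac\tau nI)\hat w_m$ is a multiple of $\mathrm e$, where $\mathbf S=\mathbf Y\mathbf Y^\top/n$. The large-$p$ form of the GPS portfolio solves the same equation, with $\mathbf S$ truncated to its leading component and $\tau/n$ set to the average of the other nonzero eigenvalues (Appendix C).

**Theorem 4.1.** *There is a universal constant $C$ such that, under Assumption 2.1 and for $m\ge C$,*

$$\mathrm E\,\mathrm V^2(\hat w_m)\le\Big(1+\frac C{\sqrt m}\Big)\frac nm\,\mathscr A(n-m).\tag{7}$$

*Moreover, if $k\ge0$, $n-k\ge C$ and $m=n-k-5/2$, then*

$$\mathrm E\,\mathrm V^2(\hat w_m)\le\Big(1+\frac C{\sqrt{n-k}}\Big)\frac n{n-k}\;\mathrm E\,\mathrm V_*^2(k).\tag{8}$$

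The leading factor is the best possible.

**Theorem 4.2.** *Let $1\le k\le n-2$ and $p>k$. Under Assumption 2.1, every rule $w$ with $n$ observations satisfies*

$$\sup_\Sigma\frac{\mathrm E\,\mathrm V^2(w)}{\mathrm E\,\mathrm V_*^2(k)}\ge\frac{n-1}{n-k-1}>\frac n{n-k}.$$

The blind portfolio also reports its own risk correctly on average.

**Theorem 4.3.** *There is a universal constant $C$ such that, under Assumption 2.1 and for $m\ge C$,*

$$\bigg|\frac{\mathrm E\,\mathrm V^2(\hat w_m)}{\mathrm E\,\hat{\mathrm V}_m^2}-1\bigg|\le\frac C{\sqrt m}.$$

The next result covers the smallest samples, including the case $n=2$, $k=1$.

**Theorem 4.4.** *Let $n\ge2$, $0\le k\le n-1$ and $m=n-k-1/2$. For each $\epsilon>0$ there is a constant $C_{n,\epsilon}$ such that, for all $p$ and $\Sigma$ satisfying Assumption 2.1,*

$$\mathrm P\big(\mathrm V^2(\hat w_m)\le C_{n,\epsilon}\mathrm V_*^2(k)\big)\ge1-\epsilon.$$

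**Corollary 4.5.** *Let $m$ be the largest half-integer not exceeding $n/2$. There is a universal $C$ such that, under Assumption 2.1 and for $n\ge C$,*

$$\mathscr A(n+5/2)\le\mathscr R_n\le \mathrm E\,\mathrm V^2(\hat w_m)\le(2+C/\sqrt n)\,\mathscr A(n/2).$$

*Proof.* The rule $\hat w_m$ is equivariant, so it has the same expected variance in every market $O\Sigma O^\top$. Combine Corollary 3.2 with (7). ∎

**Remark 4.6.** The following heuristic explains (7) and is not used in the proofs. Put $\kappa=1/\operatorname{tr}(K-\tau I)^{-1}$. The usual approximations for ridge regression suggest

$$n-m\approx\sum_i\frac{\lambda_i^2}{(\lambda_i+\kappa)^2},\qquad \mathrm V^2(\hat w_m)\approx\frac nm\sum_i\frac{u_i^2\kappa^2}{(\lambda_i+\kappa)^2}.$$

The inequality $(\lambda+\kappa)^2\ge\lambda^2+\kappa^2$ links these to (4) and (5). The difficulty is that $\tau$ is random and may lie very close to the spectrum, and that we need relative errors uniform in $\Sigma$.

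**Remark 4.7.** Sample splitting gives a weaker comparison at once. For $p>k$, fit $a$ in (1) by least squares on the other $n-k$ observations. The resulting factor is $(n-k-1)/(n-2k-1)$, and it is infinite when $n\le2k+1$. In (8), the number of extra observations needed does not grow with $k$.

## 5. Examples

We fix $n$ above a universal constant and take $m$ as in Corollary 4.5. The same portfolio serves in both examples.

### 5.1. The market model

Let $\Sigma=\sigma^2\beta\beta^\top+\delta^2I$, where the entries of $\beta$ have mean $\mu\ne0$ and coefficient of variation $\mathrm d>0$. Then $\lambda_1=\delta^2+p\sigma^2\mu^2\mathrm d^2$, while $\lambda_i=\delta^2$ and $u_i=0$ for $1<i<p$. Also

$$\mathrm V^2(w_0)=\frac{\delta^2}p+\sigma^2\mu^2,\qquad \mathrm V^2_{\min}=\frac{\delta^2}p+\frac{\sigma^2\mu^2\delta^2}{\lambda_1}.$$

By (5), $\mathscr A(t)$ is the average of these two numbers with weight $\gamma_t/(\gamma_t+\lambda_1^2)$ on the first. By (4), $\delta^4(p-1-t)/t\le\gamma_t\le\delta^4p/(t-1)$ for $1<t<p-1$.

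Hold $n,\sigma,\delta,\mu$ fixed and let $\mathrm d$ depend on $p$. As $p\uparrow\infty$, Corollary 4.5 gives

$$\mathscr R_n\asymp \mathrm E\,\mathrm V^2(\hat w_m)\asymp\frac1p+\frac1{1+p\,\mathrm d^4}.$$

Thus $\mathscr R_n$ vanishes exactly when $\mathrm d\gg p^{-1/4}$, although $\mathrm V^2_{\min}$ vanishes as soon as $\mathrm d\gg p^{-1/2}$.

For fixed $\mathrm d$, we obtain $\sup_p p\,\mathrm E\,\mathrm V^2(\hat w_m)<\infty$. This is the behavior sought in Conjecture 1 of the March 2020 version of GPS. We obtain it for $\hat w_m$ and make no claim about the conjecture for their estimator.

### 5.2. Weak factors of unknown number

Let $\Sigma$ be the sum of a positive semidefinite matrix of rank $q\le\min(n/4,\,p-1)$ and any positive definite $\Gamma$. Weyl's inequalities give $\sum_{i>q}\lambda_i^2\le\operatorname{tr}\Gamma^2$. Then (4) gives $\gamma_{n/2}\le4\operatorname{tr}\Gamma^2/n$, and so

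$$\mathrm E\,\mathrm V^2(\hat w_m)\le3\sum_{i>q}u_i^2+\frac{12\operatorname{tr}\Gamma^2}n\sum_{i\le q}\frac{u_i^2}{\lambda_i^2}.$$

The first sum is the variance left after hedging $w_0$ optimally with the $q$ leading eigenvectors of $P\Sigma P$. When $\|\Gamma\|$ is bounded, the last term is negligible relative to $\mathrm V^2(w_0)$ once $\lambda_q\gg\sqrt{p/n}$. The portfolio uses no knowledge of $q$ or of the factor strengths.

## A. Proofs

We work in the coordinates (3). Stein's identity states that

$$\mathrm E\langle G,\Phi(G)\rangle=\mathrm E\operatorname{div}\Phi(G)$$

for every locally Lipschitz matrix field $\Phi$ that, together with its derivative, grows at most polynomially.

A dot denotes the derivative in a direction $\dot G$. The divergence is the trace of the linear map $\dot G\mapsto\dot\Phi$. For conformable $A$ and $B$, the maps

$$\dot G\mapsto A\dot GB,\qquad \dot G\mapsto A\dot G^\top B,\qquad \dot G\mapsto A\langle B,\dot G\rangle\tag{9}$$

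have traces $\operatorname{tr}A\operatorname{tr}B$, $\langle A,B\rangle$ and $\langle A,B\rangle$. All constants implied by $O(\cdot)$ are universal.

### A.1. Proof of Theorem 3.1

The claim is trivial if $k=0$ or $k+5/2\ge p-1$, so assume otherwise. In this proof $G$ is $k\times p$.

Let $\Pi$ be the orthogonal projection onto the range of $\Lambda G^\top$, so that $\mathrm V_*^2(k)=u^\top(I-\Pi)u$. Changing the signs of columns of $G$ shows that $\mathrm E\,\Pi$ is diagonal. The matrix $W=\sum_{j\ne i}\lambda_j^2g_jg_j^\top$ is almost surely invertible. The Sherman–Morrison formula and Jensen's inequality give

$$\mathrm E(1-\Pi_{ii})=\mathrm E\frac1{1+\lambda_i^2g_i^\top W^{-1}g_i}\ge\frac1{1+\lambda_i^2\,\mathrm E\operatorname{tr}W^{-1}}.$$

It therefore suffices to prove that $\mathrm E\operatorname{tr}W^{-1}\le1/\gamma_{k+5/2}$.

For $\eta>0$ put $A=(W+\eta I)^{-1}$ and $t=\operatorname{tr}A$. Fix $j\ne i$ and write $g=g_j$, $\lambda=\lambda_j$ and $x=\lambda^2t$. With respect to $g$,

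$$\operatorname{div}(Ag)=t-x\,g^\top Ag-\lambda^2g^\top A^2g,\qquad \nabla t=-2\lambda^2A^2g.$$

Stein's identity for the field $\frac x{1+x}Ag$ rearranges to

$$\mathrm E\frac{tx}{1+x}=\mathrm E\Big[t\lambda^2g^\top Ag+\frac x{1+x}\lambda^2g^\top A^2g+\frac{2\lambda^4g^\top A^3g}{(1+x)^2}\Big].$$

We have $A^3\preceq tA^2$ and $\frac x{1+x}+\frac{2x}{(1+x)^2}\le\frac98$. The last two terms therefore total at most $\frac98\lambda^2g^\top A^2g$. Sum over $j\ne i$, using $\operatorname{tr}AW\le k$ and $\operatorname{tr}A^2W\le t$, to get

$$\mathrm E\Big[t\sum_{j\ne i}\frac{\lambda_j^2}{\lambda_j^2+1/t}\Big]\le\big(k+\tfrac98\big)\,\mathrm Et.$$

The sum is a convex function of $1/t$. Under the probability measure $t\,d\mathrm P/\mathrm Et$, the mean of $1/t$ is $1/\mathrm Et$. Applying Jensen's inequality and restoring the term $j=i$ gives

$$\sum_j\frac{\lambda_j^2}{\lambda_j^2+1/\mathrm Et}\le k+\frac{17}8<k+\frac52.$$

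Hence $1/\mathrm Et\ge\gamma_{k+5/2}$. Let $\eta\downarrow0$. ∎

### A.2. The shift and its derivatives

Let $m\ge3/2$ and put $\Delta=s_{n-m+1/2}-s_n$. The equation $\pi(\tau)=m$ is solvable exactly on the open set $\{\Delta>0\}$. There $\tau$ is smooth, by the implicit function theorem. On this set define

$$R=(K-\tau I)^{-1},\qquad \kappa=\frac1{\operatorname{tr}R},\qquad c=m\kappa,\qquad X=cR.$$

The choice of $\tau$ says that

$$\operatorname{tr}X=\operatorname{tr}X^2=m.\tag{10}$$

Define also

$$\nu=\operatorname{tr}X(X-I)^2=\operatorname{tr}X^3-m,\qquad \Psi=\frac{X^2-X}\nu,\qquad \Theta=\frac Xm-\Psi.$$

The next lemma is the reason for taking $m$ to be a half-integer.

**Lemma A.1.** *On $\{\Delta>0\}$:*

1. *$1\le\|X\|\le\sqrt m$, $\ \nu\ge1/8$ and $\|X\|^3\le64\nu$.*
2. *$\|X\|\,\|\Psi\|\le64$, $\ \|\Theta\|\le65$ and $\Psi^2\preceq X/\nu$.*
3. *$s_n-\tau\le2m\Delta$ and $\Delta/(4n)\le c\le2m^{3/2}\Delta$.*

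*Proof.* Let $x_j>0$ be the eigenvalues of $X$.

1. The bounds on $\|X\|$ follow from (10). For $x\ge0$, the distance from $(1-x)^2$ to the integers is at most $4x(1-x)^2$. To see this, compare with $0$ when $x\ge1/4$ and with $1$ otherwise. Since $\sum_j(1-x_j)^2=n-m$ is a half-integer, $4\nu\ge1/2$. If $x_j\ge2$, then $x_j^3\le4x_j(x_j-1)^2\le4\nu$. Otherwise $x_j^3<8\le64\nu$.

2. Use $\|\Psi\|\le\|X\|^2/\nu$ and $x_j(x_j-1)^2\le\nu$.

3. Put $D=s_n-\tau$, so that $c=D\|X\|$ lies in $[D,\sqrt mD]$. At least $m+\frac12$ of the $x_j$ are at least $D/(D+\Delta)$. Hence $(m+\frac12)D\le m(D+\Delta)$, which gives both upper bounds. The $m-\frac12$ largest $x_j$ sum to at most $\sqrt{m(m-1/2)}\le m-\frac14$. Each of the others is at most $c/\Delta$, so $nc/\Delta\ge\frac14$. ∎

Now set

$$a=Ry,\qquad b=\kappa a=Xy/m,\qquad r=u-\Lambda G^\top a,$$

$$Z=RG\Lambda,\qquad B=ZZ^\top,\qquad M=\Lambda-\Lambda G^\top RG\Lambda.$$

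Then $\mathrm V^2(\hat w_m)=|r|^2$ and $\hat{\mathrm V}_m^2=n|b|^2$.

**Lemma A.2.** *Write $\omega=\langle\Psi Z,\dot G\rangle$ and $\vartheta=\langle\Theta Z,\dot G\rangle$. On $\{\Delta>0\}$ we have $\dot\tau=2c\omega$, $\ \dot c=2c\vartheta$, $\ \dot\nu=O(\nu|Z||\dot G|)$, and*

$$\begin{aligned}
\dot X&=-X\dot GZ^\top-Z\dot G^\top X+2\omega X^2+2\vartheta X,\\
\dot Z&=R\dot GM-Z\dot G^\top Z+2\omega XZ,\\
\dot b&=m^{-1}X\dot Gr-Z\dot G^\top b+2\omega Xb+2\vartheta b,\\
\dot r&=-\kappa^{-1}M\dot G^\top b-Z^\top\dot Gr-2m\omega Z^\top b.
\end{aligned}$$

*Proof.* We have $\dot K=\dot G\Lambda G^\top+G\Lambda\dot G^\top$ and $\dot R=-R\dot KR+\dot\tau R^2$. Thus $c\dot X=\dot cX-X\dot KX+\dot\tau X^2$. Differentiating (10) gives

$$m\dot c+m\dot\tau=\operatorname{tr}X^2\dot K,\qquad m\dot c+(m+\nu)\dot\tau=\operatorname{tr}X^3\dot K.$$

So $\dot\tau=\operatorname{tr}X\Psi\dot K=2c\omega$ and $\dot c=\operatorname{tr}X\Theta\dot K=2c\vartheta$. It follows that $\dot a=R\dot Gr-Z\dot G^\top a+2\omega Xa$. The four displayed formulas now follow from the product rule.

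Finally, $\dot\nu=3\operatorname{tr}X^2\dot X=6\langle NZ,\dot G\rangle$, where

$$N=-X^3+(\operatorname{tr}X^4-\operatorname{tr}X^3)\Psi+(1+\nu/m)X.$$

Here $\operatorname{tr}X^4-\operatorname{tr}X^3=\operatorname{tr}X^2(X-I)^2+\nu$, which lies in $[0,2\|X\|\nu]$. Lemma A.1 gives $\|N\|=O(\nu)$. ∎

If $p-1<n-m$, then $\hat w_m$ is the sample minimum variance portfolio. Appendix C verifies (7) and Theorem 4.3 in that case. In the next two subsections we assume that $p-1>n-m$ and that $m$ exceeds a large universal constant.

The nonzero eigenvalues of $K$ are almost surely simple, because their discriminant is a nonzero polynomial in $G$. The multiplicity of $s_n$ is thus $\max(1,n-p+1)<m$, and $\Delta>0$ almost surely.

To justify Stein's identity we use a cutoff. For $\eta>0$ let

$$\chi=\Big(\frac c{c+\eta}\Big)^2\ \text{ on }\{\Delta>0\},\qquad \chi=0\ \text{ elsewhere},$$

and write $\mathrm E_\chi[\,\cdot\,]=\mathrm E[\chi\,\cdot\,]$. By Lemmas A.1 and A.2, each field below is bounded by a polynomial in $|G|$ times $1+c^{-1}$, and its derivative by a polynomial times $1+c^{-2}$.

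Part 3 of Lemma A.1 shows that $c\to0$ as $\Delta\to0$. After multiplication by $\chi$, each field is therefore continuous, vanishes on $\{\Delta=0\}$, and has a polynomially bounded derivative elsewhere. Such a field is locally Lipschitz. The same bounds make all cutoff expectations below finite. Note that $\dot\chi=O(\chi|\vartheta|)$, uniformly in $\eta$.

### A.3. Proof of Theorem 4.3

Set

$$v=\mathrm E_\chi|r|^2,\quad f=n\,\mathrm E_\chi|b|^2,\quad q_1=\mathrm E_\chi\big[|b|^2|Z|^2\big],\quad q_2=\mathrm E_\chi\big[|b|^2\operatorname{tr}(BX)/\nu\big].$$

We have no useful bounds on $\tau$ or $\operatorname{tr}M$, so we choose fields for which they cancel.

*Step 1: divergences.* Lemma A.2 and the rules (9) give

$$\begin{aligned}
\operatorname{div}Z&=\tfrac mc\operatorname{tr}M+O(|Z|^2),\\
\operatorname{div}XZ&=\tfrac mc\operatorname{tr}M-m|Z|^2+O(\|X\||Z|^2),\\
\operatorname{div}X^2Z&=\tfrac{m+\nu}c\operatorname{tr}M-m|Z|^2-m\operatorname{tr}BX+O(\|X\|^2|Z|^2).
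\end{aligned}$$

The exact remainder for $X^jZ$ is $\operatorname{tr}\big(BX^j[(j+1)(2X\Psi-I)+2j\Theta]\big)$, which Lemma A.1 bounds as stated. Since $RK=I+\tau R$, we also have

$$\langle G,X^jZ\rangle=\operatorname{tr}X^j+(\tau/c)\operatorname{tr}X^{j+1}.$$

Taking combinations yields the table below. Its last row uses $\|X\|^2\le64\nu$ and the bound on $\dot\nu$.

| $Q$ | $\langle G,QZ\rangle$ | $\operatorname{div}QZ$ | $\lVert Q\rVert$ |
|---|---|---|---|
| $I$ | $n+\tau/\kappa$ | $\kappa^{-1}\operatorname{tr}M+O(\lvert Z\rvert^2)$ | $1$ |
| $I-X$ | $n-m$ | $(m+O(\sqrt m))\lvert Z\rvert^2$ | $\le\sqrt m$ |
| $I/m-\Psi$ | $n/m$ | $m\operatorname{tr}(BX)/\nu+O(\lvert Z\rvert^2)$ | $O(1)$ |

We apply Stein's identity to the fields $\chi|b|^2QZ$. The derivative of $|b|^2$ in the direction $QZ$ is

$$\tfrac2m b^\top XQZr-2b^\top BQb+4(b^\top Xb)\operatorname{tr}B\Psi Q+4|b|^2\operatorname{tr}B\Theta Q.$$

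By Lemma A.1, the derivative of $\chi|b|^2$ in that direction is

$$\chi\,\|Q\|\;O\big(m^{-1/2}|b||Z||r|+|b|^2|Z|^2\big).\tag{11}$$

*Step 2: bounds on $q_1$ and $q_2$.* The last two rows of the table, together with (11) and Cauchy–Schwarz, give

$$\frac{n-m}nf=mq_1+O\big(\sqrt m\,q_1+\sqrt{vq_1}\big),\qquad \frac fm=mq_2+O\big(q_1+\sqrt{vq_1/m}\big).$$

Put $U=f+v$. Since $2\sqrt{vq_1}\le v+q_1$ and $m$ is large, the first equation bounds $q_1$. The second then bounds $q_2$. We obtain

$$q_1=O(U/m),\qquad q_2=O(U/m^2).\tag{12}$$

*Step 3: the field $\chi br^\top$.* Since $Gr=y-Ka=-\tau a$, we have $\langle G,br^\top\rangle=-\tau|b|^2/\kappa$. Lemma A.2 and (9) give

$$\operatorname{div}(br^\top)=|r|^2-\kappa^{-1}|b|^2\operatorname{tr}M+2b^\top(X\Psi+\Theta-I)Zr-2m\,b^\top\Psi Bb.$$

The third term is $O(|b||Z||r|)$, and differentiating the cutoff adds $\chi\,O(|b||Z||r|)$. For the fourth term, $\Psi^2\preceq X/\nu$ gives

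$$|b^\top\Psi Bb|\le|b|^2|Z|\,|\Psi Z|\le|b|^2|Z|\sqrt{\operatorname{tr}(BX)/\nu}.$$

Add Stein's identities for $\chi br^\top$ and $\chi|b|^2Z$. The terms in $\tau$ and $\operatorname{tr}M$ cancel, leaving

$$f=v+O\big(q_1+\sqrt{vq_1}+m\sqrt{q_1q_2}\big).$$

By (12), $|f-v|=O\big((f+v)/\sqrt m\big)$. For large $m$ this means $v=(1+O(m^{-1/2}))f$. Let $\eta\downarrow0$ and use monotone convergence. The limit of $f$ is finite because $|b|\le|y|$. ∎

### A.4. Proof of Theorem 4.1

By Theorem 4.3, it suffices to prove (7) for the forecast. Put $\varepsilon=m^{-1/2}$.

A *weight* is a function $F=\chi\,\varphi(\kappa)$, where $\varphi\ge0$ is smooth, $\varphi/(1+\kappa^2)$ is bounded, and $|\kappa\varphi'|\le10\varphi$. Every multiplier used below is a weight.

*Step 1: identities for one column.* Fix $i$ and write

$$g=g_i,\qquad \xi=\frac{\lambda_i}\kappa,\qquad \theta=\frac\xi{1+\xi},\qquad \alpha_1=\frac{g^\top Xg}m,\qquad \alpha_2=\frac{g^\top X^2g}m.$$

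The $i$th column of $Z$ is $\xi Xg/m$. When only $g$ varies, Lemma A.2 gives $\dot\kappa/\kappa=2\xi\,g^\top X\Theta\dot g/m$ and

$$\dot X=\frac\xi m\Big[-X\dot gg^\top X-Xg\dot g^\top X+2(g^\top X\Psi\dot g)X^2+2(g^\top X\Theta\dot g)X\Big].$$

Using (10) and Lemma A.1, we find for any weight $F$ that

$$\begin{aligned}
\operatorname{div}(FXg/m)&=F\big[1-\xi\alpha_1+O(\xi\alpha_2/m)\big],\\
\operatorname{div}(FX^2g/m)&=F\big[1-\xi\alpha_1-\xi\alpha_2+O(\|X\|\,\xi\alpha_2/m)\big].
\end{aligned}$$

Stein's identity yields

$$\mathrm EF\big[(1+\xi)\alpha_1-1\big]=O(\varepsilon)\,\mathrm EF\xi\alpha_2,\tag{13}$$

$$\mathrm EF\big[(1+\xi)\alpha_2+\xi\alpha_1-1\big]=O(\varepsilon)\,\mathrm EF\xi\alpha_2.\tag{14}$$

Let $F$ be either $\chi$ or $\chi\kappa^2\theta\xi=\chi\lambda_i^2/(1+\xi)$. Apply (14) with weight $F/(1+\xi)$ and subtract (13) with weight $F\xi/(1+\xi)^2$. The terms in $\alpha_1$ cancel, and the error is $O(\varepsilon)\,\mathrm EF\alpha_2$. Hence

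$$\mathrm EF\alpha_2=(1+O(\varepsilon))\,\mathrm E\frac F{(1+\xi)^2}.\tag{15}$$

Next apply (13) with weight $\chi\kappa^2(\theta+\theta^2)$ and subtract (14) with weight $\chi\kappa^2\theta$. Using (15) on the error term gives

$$\mathrm E_\chi\kappa^2\big[\xi(\alpha_1-\alpha_2)-\theta^2\big]=O(\varepsilon)\,\mathrm E_\chi\big[\kappa^2\theta\xi\alpha_2\big]=O(\varepsilon)\,\mathrm E_\chi\frac{\kappa^2\theta^2}{1+\xi}.\tag{16}$$

Let $\varepsilon'$ be a universal multiple of $\varepsilon$ that dominates the error factors in (15) and (16). We may assume $\varepsilon'\le1$.

*Step 2: the size of $\kappa$.* By (10), the sum of $\xi(\alpha_1-\alpha_2)$ over all columns is

$$c^{-1}\operatorname{tr}(X-X^2)K=c^{-1}\operatorname{tr}(X-X^2)(K-\tau I)=\operatorname{tr}(I-X)=n-m.$$

Comparing coefficients shows that $(1+\xi+\varepsilon')(1+(1+\varepsilon')\xi^2)\le(1+\varepsilon')(1+\xi)^3$. Consequently

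$$\theta^2\Big(1+\frac{\varepsilon'}{1+\xi}\Big)\le\frac{\lambda_i^2}{\lambda_i^2+\kappa^2/(1+\varepsilon')}.$$

Summing (16) over $i$ therefore gives

$$(n-m)\,\mathrm E_\chi\kappa^2\le \mathrm E_\chi\Big[\kappa^2\sum_i\frac{\lambda_i^2}{\lambda_i^2+\kappa^2/(1+\varepsilon')}\Big].$$

The sum is a concave function of $\kappa^{-2}$. Under the probability measure proportional to $\chi\kappa^2\,d\mathrm P$, the mean of $\kappa^{-2}$ is $\mathrm E\chi/\mathrm E_\chi\kappa^2$. Jensen's inequality and (4) imply $\mathrm E_\chi\kappa^2/\mathrm E\chi\le(1+\varepsilon')\gamma_{n-m}$. Letting $\eta\downarrow0$, we get

$$\mathrm E\kappa^2\le(1+\varepsilon')\,\gamma_{n-m}.\tag{17}$$

*Step 3: the forecast.* Changing the sign of a column of $G$ leaves $K$ unchanged. So the cross terms in $\mathrm E\,y^\top X^2y$ vanish. Apply (15) with $F=\chi$ and let $\eta\downarrow0$ to obtain

$$\mathrm E\,\hat{\mathrm V}_m^2=\frac n{m^2}\sum_iu_i^2\,\mathrm E\,g_i^\top X^2g_i\le(1+\varepsilon')\frac nm\sum_iu_i^2\,\mathrm E\frac{\kappa^2}{\kappa^2+\lambda_i^2}.$$

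Each fraction is concave and nondecreasing in $\kappa^2$. By Jensen's inequality and (17), the right side is at most $(1+\varepsilon')^2\frac nm\mathscr A(n-m)$. This proves (7).

For $m=n-k-5/2$, Theorem 3.1 gives $\mathscr A(n-m)\le \mathrm E\,\mathrm V_*^2(k)$. Inequality (8) follows after enlarging $C$. ∎

### A.5. Proof of Theorem 4.2

Identify $\mathrm e^\perp$ isometrically with $\mathbb R^k\times\mathbb R^{p-1-k}$. A return vector $Y$ corresponds linearly and bijectively to the pair $(PY,w_0^\top Y)$. For $\phi\in\mathbb R^k$ and $\epsilon>0$, define a market by

$$PY=(x',\epsilon x''),\qquad w_0^\top Y=\phi^\top x'+\zeta,$$

where $x'$, $x''$ and $\zeta$ are independent standard Gaussians. The portfolio $w_0-(v',v'')$ has variance $1+|v'-\phi|^2+\epsilon^2|v''|^2$.

Draw $\phi$ from $N(0,tI)$. Given $n$ observations, its posterior covariance is $(W+I/t)^{-1}$, where $W$ is a $k\times k$ standard Wishart matrix with $n$ degrees of freedom. For every rule, the prior average of $\mathrm E\,\mathrm V^2$ is therefore at least $1+\mathrm E\operatorname{tr}(W+I/t)^{-1}$.

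In (1) we can almost surely choose $a$, independently of $\epsilon$, so that $v'=\phi$. Hence $\mathrm V_*^2(k)\to1$ as $\epsilon\downarrow0$. Since $\mathrm V_*^2(k)\le1+|\phi|^2$, the prior average of $\mathrm E\,\mathrm V_*^2(k)$ also tends to $1$.

The supremum of the ratio is at least the ratio of the prior averages. Let $\epsilon\downarrow0$ and then $t\uparrow\infty$, and use $\mathrm E\operatorname{tr}W^{-1}=k/(n-k-1)$. ∎

## B. Small-sample estimates

We prove Theorem 4.4. If $p-1\le k$, then $\mathrm V_*^2(k)=\mathrm V^2_{\min}$ almost surely. By (18) below, the ratio of the variances has a law that depends only on $n$ and $p$. There are finitely many such $p$, so the claim holds.

Suppose that $p-1>k$. Neither variance changes if we rescale $\Lambda$ with $u$ fixed, so assume $\sum_{i>k}\lambda_i^2=1$. Put

$$L=\sum_i\frac{u_i^2}{1+\lambda_i^2}.$$

It suffices to show that every sequence of markets has a subsequence along which $L/\mathrm V_*^2(k)$ and $\mathrm V^2(\hat w_m)/L$ are bounded in probability. We denote such quantities by $O_P(1)$.

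*Step 1: the exact portfolio.* Let $D=(I+\Lambda^2)^{-1/2}$ and $v=Du/\sqrt L$, a unit vector. Since $\|D\|\le1$,

$$\mathrm V_*^2(k)\ge L\,\operatorname{dist}^2\big(v,\operatorname{span}(\zeta_1,\dots,\zeta_k)\big),$$

where the $\zeta_j$ are independent $N(0,D^2\Lambda^2)$ vectors. Computing the volume spanned by $v,\zeta_1,\dots,\zeta_k$ in two orders shows that the squared distance is at least

$$\prod_{j\le k}\frac{\operatorname{dist}^2\big(\zeta_j,\operatorname{span}(v,\zeta_1,\dots,\zeta_{j-1})\big)}{|\zeta_j|^2}.$$

Each denominator has mean at most $k+1$. Given the earlier vectors, each numerator $T$ is a nonnegative Gaussian quadratic form. The span has dimension at most $k$, so the conditional mean of $T$ is at least $\sum_{i>k}\lambda_i^2/(1+\lambda_i^2)\ge\frac12$. Hence $\mathrm Ee^{-sT}\le(1+s)^{-1/2}$ for $s>0$, and $\mathrm P(T\le t)\le e\sqrt t$. Thus $L/\mathrm V_*^2(k)=O_P(1)$.

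*Step 2: the matrix $R=(K-\tau I)^+$ is $O_P(1)$.* If $k\le n-2$, Lemma A.1 gives $\|R\|\le4n^{3/2}/(s_{k+1}-s_n)$. If $k=n-1$, then $\|R\|=1/(s_{n-1}-s_n)$. We must bound these gaps from below.

Pad each spectrum with zeros, and pass to a subsequence along which $\lambda_i\to\bar\lambda_i\in[0,\infty]$ for every $i$. Let $J\le k$ be the number of infinite limits. We have $\lambda_i^2\le1/(i-k)$ for $i>k$, so Lindeberg's theorem applies to the far tail of the following sum. In law,

$$\sum_{i>J}\lambda_i(g_ig_i^\top-I)\ \longrightarrow\ \sum_{i>J}\bar\lambda_i(g_ig_i^\top-I)+\varsigma W,$$

where $\varsigma^2=1-\sum_{i>k}\bar\lambda_i^2$ and $W$ is an independent matrix from the Gaussian orthogonal ensemble.

The $J$ largest eigenvalues of $K-(\sum_{i>J}\lambda_i)I$ diverge. The others converge in law to the eigenvalues of the limit matrix compressed to $\{g_1,\dots,g_J\}^\perp$. This compression has the same form, in dimension $n-J$. Let $\rho$ be the number of $i>J$ with $\bar\lambda_i>0$. There are two cases.

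- If $\varsigma>0$ or $\rho\ge n-J$, the compression has a density. Its eigenvalues are almost surely simple.
- Otherwise $\varsigma=0$ forces $\bar\lambda_{k+1}>0$, so that $k+1-J\le\rho<n-J$. Then $k\le n-2$, and the least eigenvalue has multiplicity $n-J-\rho<n-k$.

In both cases the relevant gap has a limit law carried by $(0,\infty]$.

*Step 3: the blind portfolio.* Let $a=Ry$ and $r=u-\Lambda G^\top a$. Split $G,\Lambda,u,r$ after coordinate $k$, marking the head with one prime and the tail with two. Write

$$K-\tau I=A+N,\qquad A=G'\Lambda'G'^\top,\qquad N=G''\Lambda''G''^\top-\tau I.$$

The normalization gives $G''\Lambda''G''^\top=(\operatorname{tr}\Lambda'')I+O_P(1)$. By Weyl's inequalities, each of $s_{k+1},\dots,s_n$ equals $\operatorname{tr}\Lambda''+O_P(1)$. So does $\tau$, by Lemma A.1 or because $\tau=s_n$. Hence $N=O_P(1)$.

Let $\Pi$ project onto the kernel of $K-\tau I$, and put $\tilde R=R+\Pi$. Both $\tilde R$ and $\tilde RA=I-\Pi-\tilde RN$ are $O_P(1)$. Multiplying the latter on the right by $G'(G'^\top G')^{-1}$ shows that $\tilde RG'\Lambda'=O_P(1)$. Therefore $|\tilde Rg_i|=O_P(1)/(1+\lambda_i)$ for $i\le k$.

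Also $|u''|^2\le2L$, so $|G''u''|^2=O_P(L)$. Together these give

$$|a|^2+|\Pi y|^2=|\tilde Ry|^2=O_P(L).$$

Finally,

$$r''=u''-\Lambda''G''^\top a,\qquad G'r'=\Pi y+Na-G''u''.$$

We have $\mathrm E|\Lambda''G''^\top|^2=n$, and $G'$ has full column rank and a fixed law. So $|r|^2=O_P(L)$. ∎

## C. Auxiliary calculations

*The case $p-1<n-m$.* The eigenvalue $s_n=0$ has multiplicity $n-p+1>m$, so $\tau=0$. Let $G_0$ consist of the first $p-1$ columns of $G$. From (3) and (6),

$$\mathrm V^2(\hat w_m)=u_p^2\big(1+|G_0^+g_p|^2\big),\qquad \hat{\mathrm V}_m^2=\frac{n\,u_p^2\,|(I-G_0G_0^+)g_p|^2}{(n-p+1)^2}.\tag{18}$$

For $m\ge3/2$, the means are $u_p^2(n-1)/(n-p)$ and $u_p^2\,n/(n-p+1)$. Since $n-p\ge m-\frac12$ and $\mathscr A(n-m)=u_p^2$, both (7) and Theorem 4.3 hold.

*Relation to the dispersion correction.* Suppose $\tau<s_n$ and let $a=(K-\tau I)^{-1}y$. Then $\mathbf Y^\top\hat w_m=-\tau a$ and $P\hat w_m=-P\mathbf Ya$. Hence $P(\mathbf Y\mathbf Y^\top-\tau I)\hat w_m=0$, as claimed in Section 4.

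In the notation of GPS, $(\mathrm s^2,h)$ is the leading eigenpair of $\mathbf S$, $\ell^2$ is the average of the other nonzero eigenvalues, and $\psi^2=1-\ell^2/\mathrm s^2$. Their corrected eigenvector is proportional to

$$h+\frac{(1-\psi^2)\langle h,z\rangle}{\psi^2-\langle h,z\rangle^2}\,z.$$

As $p\uparrow\infty$, their portfolio points along the vector in $\operatorname{span}(h,z)$ orthogonal to it. Taking the inner product shows that this vector is

$$z-\psi^{-2}\langle h,z\rangle h=-\ell^2\big(\mathrm s^2hh^\top-\ell^2I\big)^{-1}z.$$
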